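# α-fair Heterogeneous Agent Reinforcement Learning with Rates Uniform in α

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-fair objective lets cooperating agents trade total return against its distribution. Xu, Lemlouma, Bonnin and Braud showed that a sequential trust region method improves this objective monotonically and that its limit points are Nash equilibria. Their theorem gives no rate. It also requires a finite α, a positive shift ν of the returns, action probabilities bounded below, a random update order and full observability. We keep the sequential scheme, change the update, and obtain the same conclusions without these requirements. For ν > 0, an ε-equilibrium in relative welfare is reached after $\tilde O(n^2/((1-\gamma)\varepsilon))$ policy evaluations. This bound is the same for every $\alpha\in[0,\infty]$, including Rawlsian welfare. It is polylogarithmic in 1/ν and involves neither the numbers of states and actions nor a distribution mismatch coefficient. We prove that its dependence on ε is optimal, up to logarithms, for deterministic methods with per-agent critics. A second, closed-form update has polynomial complexity for all α and all ν ≥ 0. In contrast, the original update can need a number of iterations exponential in α.

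## 1 Introduction

Agents that maximize the sum of their returns may leave some members of the group with almost nothing. The α-fair objective [3] addresses this with one parameter, which moves from utilitarian welfare (α = 0) through proportional fairness (α = 1) to Rawlsian welfare (α = ∞). Xu et al. [1] combined it with Heterogeneous-Agent Trust Region Learning (HATRL, [2]). Their main result [1, Theorem 3.5] states that the objective increases, that it converges, and that limit policies are Nash equilibria. However, their penalty coefficient grows like $\nu^{-1-\alpha}$. Their update therefore slows down as fairness becomes more demanding, and it is undefined at α = ∞ or ν = 0.

Finite-time results for related problems fall into three groups.

- For Markov potential games with additive rewards, policy gradient takes $O(\varepsilon^{-2})$ iterations with constants that involve distribution mismatch [4, 5], while coordinate ascent takes $O(\varepsilon^{-1})$ rounds of best responses [6].
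- For common-interest games with concave utilities, the closest result we know is that of Barakat, Panageas and Varvitsiotis [7]. It gives $O(\varepsilon^{-2})$ exact gradient steps. It needs smooth utilities and policies that visit every state, and it depends on a mismatch coefficient.
- For a single decision maker, Zhou et al. [8] obtain additive $\tilde O(1/T)$ rates, with a constant of order $\nu^{-2}$ for proportional fairness. Polylogarithmic dependence on scale is known for static fair packing [9].

None of these results gives equilibria of α-fair Markov games at a cost that is uniform in α.

In this work we provide such a guarantee. Our contributions are the following.

1. We prove the three conclusions of [1, Theorem 3.5] for a new sequential update, together with an $\tilde O(1/\varepsilon)$ bound that does not depend on α (Theorem 3.3). The result extends to partial observability. When all agents share randomness and observe the state, it gives the global optimum.
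2. We give a closed-form multiplicative update that covers every α and every ν ≥ 0 (Theorem 4.4).
3. We prove an $\Omega(1/\varepsilon)$ lower bound (Theorem 5.1). We also show that the update of [1] has no bound uniform in α (Proposition 5.2).

Several ingredients are borrowed. Accepting only sizeable unilateral improvements is classical [10, 6]. Mixing the answers of a planner to optimize a concave utility appears in [11, 12], and cutting planes over reward weights were used for constrained problems in [13]. Section 3 combines these ideas on a relative scale. Sections 4 and 5 credit their own antecedents.

## 2 Preliminaries

This section fixes the model, recalls the method of [1], and defines how accuracy and cost are measured.

### 2.1 Notations

Products, ratios, powers and inequalities of vectors are taken coordinatewise. For $x\in\mathbb R^n$ we write $\operatorname{avg}x=\frac1n\sum_jx_j$. For nonnegative quantities $f_0,\dots,f_{K-1}$, a bar denotes the geometric mean $\bar f=\prod_kf_k^{1/K}$. Constants in $O(\cdot)$ are absolute. The notation $\tilde O$ hides logarithms, including powers of the logarithmic quantities Γ and Λ defined below.

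### 2.2 Markov Games and Fair Objective

There are $n$ agents, finite state and action spaces, a discount $\gamma\in[0,1)$ and rewards $r_j\in[0,R_{\max}]$. As in [1], the state records the initial state $c\sim\rho_0$, called the *context*. We absorb the shift ν ≥ 0 by adding $(1-\gamma)\nu$ to every reward. Rewards then lie in $[0,(1-\gamma)B]$, where
$$B=\nu+R_{\max}/(1-\gamma).$$
Let $v^c(\pi)\in[0,B]^n$ be the vector of shifted expected returns of the joint policy π from context $c$. The objective of [1] is
$$J(\pi)=\mathbb E_{c\sim\rho_0}\sum_{j=1}^nU_\alpha\big(v_j^c(\pi)\big),\qquad U_\alpha(x)=\frac{x^{1-\alpha}}{1-\alpha},\quad U_1(x)=\log x.$$
For α = ∞ we take $J(\pi)=\mathbb E_c\min_jv_j^c(\pi)$.

We partition the agents into $g$ *teams*. Members of a team may correlate their actions, and different teams randomize independently. The setting of [1] is the case $g=n$, in which each team is one agent.

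When the other teams keep their stationary policies $\pi^{-I}$, team $I$ faces a Markov decision process (MDP), which we call the *induced MDP*. A *deviation* of $I$ is any policy of that team, possibly history dependent.

One *policy evaluation* of π returns the discounted state visitation $d_\pi$ and, for each team $I$ and agent $j$, the function
$$Q_j^{\pi,I}(s,a^I)=\mathbb E_{a^{-I}\sim\pi^{-I}}\,Q_j^\pi(s,a^I,a^{-I}).$$
These quantities are available in one iteration of the algorithm of [1]. Our algorithms access the game only through them.

### 2.3 Heterogeneous Agent Trust Region Learning

In [1, Algorithm 1] the agents update in a random order. Each one maximizes its share of the expected fair advantage $\sum_jA_j^\pi/v_j^c(\pi)^\alpha$, minus $C$ times a KL penalty, where
$$C=\frac{4n\alpha\,\omega^2}{\nu^{1+\alpha}(1-\gamma)^2}+\frac{4n\gamma\,\omega}{\nu^\alpha(1-\gamma)^2},\qquad \omega=\max_{j,s,a}|A_j^\pi(s,a)|.\tag{1}$$
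The analysis assumes that every policy, including every deviation, gives each action a probability above a fixed positive constant.

### 2.4 α-fairness function

We measure fairness with the power mean
$$W(x)=\big(\operatorname{avg}x^{1-\alpha}\big)^{1/(1-\alpha)}.$$
It is the geometric mean at α = 1 and the minimum at α = ∞. On $[0,\infty)^n$ it is continuous, concave, nondecreasing and positively homogeneous, and $W(\mathbf 1)=1$. For finite α we have $\sum_jU_\alpha(x_j)=nU_\alpha(W(x))$. Within a context, $W$ and the fair objective therefore rank policies in the same way.

**Definition 2.1.** A joint policy π is an *ε-equilibrium* if
$$W\big(v^c(\tau,\pi^{-I})\big)\le e^\varepsilon\,W\big(v^c(\pi)\big)$$
for every context $c$ of positive probability, every team $I$ and every deviation τ.

Thus no deviation is worth more than multiplying all returns by $e^\varepsilon$. A 0-equilibrium is a Nash equilibrium of $J$. For α = 1, a deviation from an ε-equilibrium increases $J$ by at most $n\varepsilon$. For other finite α, the increase is at most $|e^{(1-\alpha)\varepsilon}-1|\,|J(\pi)|$.

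Different contexts have disjoint state sets. We run one copy of each algorithm per context, and one evaluation serves all copies at once. From now on we drop the superscript $c$.

**Assumption 1.** The initial policy satisfies $v(\pi_0)>0$ in every context.

This is automatic when ν > 0. We use two measures of scale. The first is
$$\Gamma=\max_c\,\log\frac{B}{W(v(\pi_0))}.$$
The second, Λ, is any number such that, in every context,
$$W(v(\pi))\ge W(v(\pi_0))\quad\Longrightarrow\quad v(\pi)\ge Be^{-\Lambda}\mathbf 1.\tag{2}$$
Necessarily Γ ≤ Λ. If ν > 0, we may take $\Lambda=\log(B/\nu)$. If α ≥ 1, we may take $\Lambda=n\Gamma$ even when ν = 0, because $W$ is then at most the geometric mean.

## 3 Heterogeneous Agent Learning with a Rate Uniform in α

We first construct the update of one team. We then place it in a sequential scheme and study its convergence.

### 3.1 Fair responses

Fix π and a team $I$. For a policy σ of the induced MDP, write $v(\sigma)=v(\sigma,\pi^{-I})$. For weights $w\ge0$, let $Q_w^\sigma$ and $V_w^\sigma$ be the value functions of the reward $r_w=\sum_jw_jr_j$. The first lemma is standard (see [14]).

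**Lemma 3.1.** *Let $\sigma_l$ be finitely many stationary policies and let $(p_l)$ be a probability vector. Define their mixture by*
$$\hat\sigma(a|s)=\frac{\sum_lp_l\,d_{\sigma_l}(s)\,\sigma_l(a|s)}{\sum_lp_l\,d_{\sigma_l}(s)},$$
*keeping $\pi^I(\cdot|s)$ where the denominator vanishes. Then $v(\hat\sigma)=\sum_lp_lv(\sigma_l)$.*

The proof is in Appendix B.1. The next definition states what we require of an update.

**Definition 3.1.** For $\varepsilon\in(0,1]$, an *ε-response* does one of two things.

- It returns a stationary σ with $W(v(\sigma))\ge e^{\varepsilon/4}W(v(\pi))$.
- It returns "no change". This is allowed only if $W(v(\tau))\le e^\varepsilon W(v(\pi))$ for every deviation τ of $I$.

The weights $v(\pi)^{-\alpha}$ used in [1] are proportional to $\nabla W(v(\pi))$, and they vary rapidly when α is large. We search instead among all linear upper bounds of $W$:
$$\mathcal D=\{w\ge0:\ \langle w,x\rangle\ge W(x)\text{ for all }x\ge0\}.$$
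This set is closed and convex, and it is stable under adding nonnegative vectors. The search is the center-of-gravity method of Levin and Newman (see [15]).

**Algorithm 1 (weight search).** Set $x^0=v(\pi)$, $\ell=W(x^0)$, $\delta=\varepsilon/3$ and $\lambda=\Lambda+\log(6/\varepsilon)$. For $m=0,1,\dots$:

1. Maximize $W$ over the convex hull of $x^0,\dots,x^m$. If the maximum is at least $(1+\delta)\ell$, return the mixture that realizes it.
2. Let $w$ be the centroid of
$$\Omega_m=\{w'\in\mathcal D:\ \langle w',x^l\rangle\le(1+2\delta)\ell\text{ for }0\le l\le m\}.$$
3. Run $\lceil\lambda/(1-\gamma)\rceil$ steps of policy iteration for $r_w$ in the induced MDP. Let $x^{m+1}$ be the return vector of the resulting policy.
4. If $\langle w,x^{m+1}\rangle\le(1+2\delta)\ell$, return "no change".

**Lemma 3.2.** *If $W(v(\pi))\ge W(v(\pi_0))$, then Algorithm 1 is well defined and is an ε-response. It uses $O(n\lambda^2/(1-\gamma))$ policy evaluations.*

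The proof is in Appendix B.2. It uses no derivative of $W$, which is why α does not appear in the bound. The teams now respond in turn.

**Algorithm 2 (sequential fair improvement).** For rounds $k=1,2,\dots$:

1. Set $\varepsilon_k=2^{-k}$ and $\pi=\pi_{k-1}$.
2. Visit all teams in any order. Each team runs an $\varepsilon_k$-response to the current π, and adopts the returned policy if there is one.
3. Repeat step 2 until a whole sweep makes no change. Set $\pi_k=\pi$.

### 3.2 Theoretical analysis

We can now state the main result.

**Theorem 3.3.** *Let $\alpha\in[0,\infty]$. Suppose that ν > 0, or that α ≥ 1 and Assumption 1 holds. For any update orders, Algorithm 2 with the response of Algorithm 1 has the following properties.*

1. *Monotonic improvement: $J(\pi_{k+1})\ge J(\pi_k)$, and no adopted update lowers the welfare of any context.*
2. *The sequence $J(\pi_k)$ converges.*
3. *The sequence $(\pi_k)$ has limit points. Each of them is a Nash equilibrium against all deviations.*
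4. *With $\varepsilon=2^{-k}$, the policy $\pi_k$ is an ε-equilibrium. The total number of policy evaluations used to reach it is*
$$O\!\left(\frac{g\,n\,(1+\Gamma)\,\big(\Lambda+\log(1/\varepsilon)\big)^2}{(1-\gamma)\,\varepsilon}\right).$$
5. *If $g=1$, every limit point maximizes $J$ over all joint policies. The bound in item 4 then improves to $O\big(n(\Lambda+\log(1/\varepsilon))^3/(1-\gamma)\big)$.*

The proof is in Appendix B.3. For $g=n$, items 1–3 are the conclusions of [1, Theorem 3.5]. They now cover α = ∞, arbitrary orders and unrestricted deviations. Item 4 concerns the latest policy $\pi_k$, so no selection among iterates is needed.

For ν > 0, the proof uses only the properties of $W$ listed in Section 2.4. It therefore also applies to normalized generalized Gini welfare.

Since the bounds ignore the size of the state space, full observability can be dropped as well. This answers a limitation raised in [1, Section 6].

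**Corollary 3.4.** *Suppose that the state is hidden, that the context is a public initial signal, and that each team receives a private observation from a finite set after each transition. Let policies and deviations depend on the context and on the team's own past observations and actions. Then Theorem 3.3 holds for these policies, with histories in place of states and with pointwise limits. The same is true of Theorem 4.4 below.*

The proof is in Appendix B.4.

## 4 Practical algorithm

Algorithm 1 computes centroids, and we have bounded Λ only when ν > 0 or α ≥ 1. This section gives a closed-form response that needs Assumption 1 alone.

### 4.1 Multiplicative update

Let $A\ge2$ bound the number of actions of a team. Starting from the uniform policy $\sigma_0$, and given positive weights $w_k$, set
$$\sigma_{k+1}(a|s)=\sigma_k(a|s)\,\frac{Q_{w_k}^{\sigma_k}(s,a)}{V_{w_k}^{\sigma_k}(s)}.\tag{3}$$
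The policy is left unchanged where the denominator is zero.

With fixed weights, (3) is reward-weighted regression [16], whose convergence is studied in [17, 18]. With one state, γ = 0 and $w_k=1/v(\sigma_k)$, it is Cover's algorithm [19]. Telescoping a multiplicative update and then averaging is a known device for static problems [20]. The next lemma carries it through the Bellman equation, with weights that may change arbitrarily.

For ξ > 0, define the attenuated returns
$$v_j^\xi(\tau)=\mathbb E_\tau\sum_{t\ge0}\gamma^te^{-\xi(t+1)}r_j(s_t,a_t).$$

**Lemma 4.1.** *Suppose that $v(\pi)>0$. Run $K$ steps of (3) with any positive weights, possibly chosen adaptively, and let $\xi=(\log A)/K$. Then every $v(\sigma_k)$ is positive, and every deviation τ satisfies*
$$\langle\bar w,v^\xi(\tau)\rangle\le\prod_{k=0}^{K-1}\langle w_k,v(\sigma_k)\rangle^{1/K}.$$

The proof is in Appendix C.1. Neither the size of the weights nor their variation enters the inequality.

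### 4.2 α-fair multiplicative response

For α ≤ 1 we use the weights $v^{-\alpha}$ of [1]. For α > 1, only the factor $v^{-1}$ follows the current policy. The remaining factor is updated between phases by a discounted form of multiplicative weights [21].

Put $\kappa=\log(en)$ and
$$K=\left\lceil\frac{12(1+\Gamma)\,\kappa\log A}{(1-\gamma)\,\varepsilon}\right\rceil.$$
For α ≤ 1, put $M=q=1$. For α > 1, put
$$q=1-\frac1\alpha,\qquad M=\min\Big\{\lceil4\kappa/\varepsilon\rceil,\ 1+\lceil\alpha\log(4\kappa/\varepsilon)\rceil\Big\}.$$

**Algorithm 3 (multiplicative response).** Set $u_1=\mathbf 1$.

1. For phases $m=1,\dots,M$, run $K$ steps of (3) from the uniform policy with
$$w_k=u_m\,v(\sigma_k)^{-\min(\alpha,1)}.$$
Let $\bar v_m$ be the geometric mean of $v(\sigma_0),\dots,v(\sigma_{K-1})$. Set $u_{m+1}=(u_m/\bar v_m)^q$.
2. Let $\hat\sigma$ be the mixture of these $MK$ policies in which each policy of phase $m$ has weight proportional to $q^{M-m}$.
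3. Return $\hat\sigma$ if $W(v(\hat\sigma))\ge e^{\varepsilon/4}W(v(\pi))$. Otherwise return "no change".

Two lemmas compare $\hat\sigma$ with an arbitrary deviation. In both, $\xi=(\log A)/K$.

**Lemma 4.2.** *If $v(\pi)>0$, then $W(v(\hat\sigma))\ge e^{-\varepsilon/4}W(v^\xi(\tau))$ for every deviation τ.*

**Lemma 4.3.** *If $W(v(\tau))\ge Be^{-\Gamma}$, then $W(v^\xi(\tau))\ge e^{-\varepsilon/4}W(v(\tau))$.*

The proofs are in Appendices C.2 and C.3. Together they give the second guarantee.

**Theorem 4.4.** *Let $\alpha\in[0,\infty]$ and ν ≥ 0, and let Assumption 1 hold. Algorithm 2 with the response of Algorithm 3 satisfies items 1–3 of Theorem 3.3. With $\varepsilon=2^{-k}$, the policy $\pi_k$ is an ε-equilibrium, reached after*
$$O\!\left(\frac{g\,M(1+\Gamma)^2\,\kappa\log A}{(1-\gamma)\,\varepsilon^2}\right)$$
*evaluations, where $M=\tilde O(\min\{1+\alpha,1/\varepsilon\})$. If $g=1$, one call of Algorithm 3 uses $MK$ evaluations to build a policy $\hat\sigma$ whose welfare is at least $e^{-\varepsilon/2}$ times the global optimum.*

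The proof is in Appendix C.4.

## 5 Lower bounds and comparison

We show that the exponent of ε in Theorem 3.3 cannot be improved. We then show that the change of update was necessary.

### 5.1 Optimality in ε

**Theorem 5.1.** *Let $\alpha\in[0,\infty]$, $\nu\in[0,1]$ and $0<\varepsilon\le1/128$. Consider games with two independent agents, one state, γ = 0, $N$ actions per agent and a common reward in $[1/4,1]$. There is an $N$ for which every deterministic algorithm that makes fewer than $\lfloor1/(128\varepsilon)\rfloor$ policy evaluations fails to output an ε-equilibrium on some such game.*

The proof is in Appendix D.1. It uses a resisting oracle [15], a method applied to zero-sum matrix games in [22]. On these games Γ ≤ log 4, and (2) holds with Λ = log 4. Our upper bound is therefore $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ there.

### 5.2 Comparison with α-fair HATRL

**Proposition 5.2.** *There is a game with two agents, one state and two joint actions with the following property. For all $0<\alpha<\infty$ and $0<\nu\le1$, Algorithm 1 of [1], started from the uniform policy, needs more than*
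$$\frac{\alpha}{4\nu}\Big(1+\frac1{2\nu}\Big)^\alpha$$
*iterations to reach a $\frac1{16}$-equilibrium. On the same game, the number of evaluations in Theorem 4.4 for this accuracy is bounded by an absolute constant.*

The proof is in Appendix D.2. At ν = 0.1, the lower bound is $2.5\,\alpha\,6^\alpha$. It concerns the idealized algorithm of [1], and says nothing about its HATRPO and HAPPO approximations.

## 6 Discussions and limitations

Like [1, Theorem 3.5], our results assume nonnegative bounded rewards and exact critics. They count evaluations, not samples or running time. In particular, the centroid computations of Algorithm 1 are not counted, and under partial observability an evaluation ranges over all histories. We do not claim that the whole sequence of policies converges.

Theorem 5.1 uses very large action sets. It does not apply to methods that read the entire joint-action value table. The optimal dependence on $n$ remains open, and so does the existence of a closed-form update with the rate of Theorem 3.3.

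## 7 Conclusion

Monotone learning of α-fair equilibria need not become more expensive as α grows. A single $\tilde O(1/\varepsilon)$ bound covers the whole range from utilitarian to Rawlsian welfare, and its exponent is optimal in our evaluation model. A closed-form update covers the unshifted objective for every α. Extending both results to sampled critics is a natural next step.

## A Preliminaries

### A.1 Assumptions and Definitions

The lemmas are proved for an induced MDP with countably many states, finitely many actions, initial state $c$, kernel $P$ and rewards in $[0,(1-\gamma)B]$.

In the fully observed game, a deviation may also use the past actions of other teams. This changes nothing below. Given the whole past and the team's current action, the expected reward and the law of the next state are those of the induced MDP.

### A.2 Preliminary results

We use three classical facts.

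**Fact A.1 (Grünbaum [23]).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Fact A.2 (policy iteration [14, Chapter 6]).** Let $V^*$ be the optimal value, over all history-dependent policies, of a discounted MDP with bounded rewards. If each $\sigma_{t+1}$ is greedy for $Q^{\sigma_t}$, then
$$\|V^*-V^{\sigma_L}\|_\infty\le\gamma^L\|V^*-V^{\sigma_0}\|_\infty.$$

**Fact A.3 (Hölder).** For nonnegative numbers $f_{k,i}$, with $0\le k<K$ and $i$ in a countable set,
$$\sum_i\prod_kf_{k,i}^{1/K}\le\prod_k\Big(\sum_if_{k,i}\Big)^{1/K}.$$

## B Heterogeneous Agent Learning with a Rate Uniform in α

### B.1 Proof of Lemma 3.1

For a stationary σ, the visitation $d_\sigma(s)=\sum_t\gamma^t\,\mathbb P_\sigma(s_t=s)$ solves
$$d(s')=\mathbb 1_{\{s'=c\}}+\gamma\sum_{s,a}d(s)\sigma(a|s)P(s'|s,a).$$
The right side is a contraction in $\ell_1$, so the summable solution is unique.

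Let $d=\sum_lp_ld_{\sigma_l}$. By construction, $d(s)\hat\sigma(a|s)=\sum_lp_ld_{\sigma_l}(s)\sigma_l(a|s)$. Averaging the equations of the $\sigma_l$ shows that $d$ solves the equation of $\hat\sigma$, so $d=d_{\hat\sigma}$. Multiplying the last identity by $r_j(s,a)$ and summing gives the claim. ∎

### B.2 Proof of Lemma 3.2

**Step 1 (outer bound).** By (2), every $w\in\Omega_0$ satisfies
$$Be^{-\Lambda}\|w\|_1\le\langle w,x^0\rangle\le2\ell.$$
Since $e^\lambda=2e^\Lambda/\delta$, this gives
$$\Omega_m\subseteq\Omega_0\subseteq\{w\ge0:\ \|w\|_1\le e^\lambda\delta\ell/B\}.\tag{4}$$

**Step 2 (inner bound).** Suppose that line 1 does not return at index $m$, and put $\theta=(1+\delta)\ell$. The compact convex set $X=\operatorname{conv}(x^0,\dots,x^m)$ is then disjoint from the nonempty closed convex set $Y=\{y\ge0:W(y)\ge\theta\}$. Hence some $w^*$ satisfies
$$\max_{x\in X}\langle w^*,x\rangle<\inf_{y\in Y}\langle w^*,y\rangle.$$
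The set $Y$ is stable under adding nonnegative vectors, so $w^*\ge0$. The infimum is therefore positive, and we scale $w^*$ so that it equals θ.

If $W(x)>0$, then $\theta x/W(x)\in Y$, which gives $\langle w^*,x\rangle\ge W(x)$. This also holds when $W(x)=0$. Thus $w^*\in\mathcal D$, and $\langle w^*,x^l\rangle\le\theta$ for $l\le m$. Since $x^l\le B\mathbf 1$,
$$\Omega_m\supseteq w^*+\{z\ge0:\ \|z\|_1\le\delta\ell/B\}.\tag{5}$$
In particular, $\Omega_m$ is a convex body and its centroid is defined.

**Step 3 (termination).** Suppose that line 4 does not return. Then $\Omega_{m+1}$ lies in the halfspace
$$\{w':\ \langle w',x^{m+1}\rangle\le\langle w,x^{m+1}\rangle\},$$
whose boundary passes through the centroid $w$. Fact A.1 gives $\operatorname{vol}\Omega_{m+1}\le(1-1/e)\operatorname{vol}\Omega_m$.

By (4) and (5), line 2 can be reached at index $m$ only if $(1-1/e)^m\ge e^{-n\lambda}$. This forces $m\le2.2\,n\lambda$. Each index costs $O(\lambda/(1-\gamma))$ evaluations, which proves the bound on the cost.

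**Step 4 (correctness).** A policy returned at line 1 has welfare at least $(1+\varepsilon/3)\ell\ge e^{\varepsilon/4}\ell$, by Lemma 3.1.

Now suppose that line 4 returns. Values for $r_w$ lie in $[0,B\|w\|_1]$. By Fact A.2 and (4), the planning error is at most $e^{-\lambda}B\|w\|_1\le\delta\ell$. Since $w\in\mathcal D$, every deviation τ satisfies
$$W(v(\tau))\le\langle w,v(\tau)\rangle\le\langle w,x^{m+1}\rangle+\delta\ell\le(1+3\delta)\ell\le e^\varepsilon\ell.\qquad∎$$

### B.3 Proof of Theorem 3.3

**I. Monotonic improvement.** By induction, the current policy always has welfare at least that of $\pi_0$, so Lemma 3.2 applies to every call. An adopted update raises the welfare of its own context and leaves the other contexts unchanged. The objective $J$ is nondecreasing in each of these welfares.

**II. Convergence of the objective.** Every welfare stays in $[Be^{-\Gamma},B]$. Hence $J(\pi_k)$ is bounded and nondecreasing, and it converges.

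**III. Rate.** Fix a context. In round $k$, every sweep except the last raises $\log W$ by at least $\varepsilon_k/4$. The round therefore ends after at most $1+4\Gamma/\varepsilon_k$ sweeps.

In the last sweep, all teams answer "no change" to the same policy $\pi_k$. By Definition 3.1, $\pi_k$ is an $\varepsilon_k$-equilibrium.

By Lemma 3.2, the first $k$ rounds cost at most
$$\sum_{i=1}^kg\,\big(1+4\Gamma\,2^i\big)\cdot O\!\left(\frac{n(\Lambda+i)^2}{1-\gamma}\right)=O\!\left(\frac{gn(1+\Gamma)(\Lambda+k)^2\,2^k}{1-\gamma}\right).$$
The contexts run in parallel within each round, so this bound covers all of them.

**IV. Limit points.** The policy space is compact, so limit points exist. A return truncated at time $t$ is a polynomial in the action probabilities, and the truncation error is at most $\gamma^tB$. Thus $v(\pi)$ is continuous in π, and so is $v(\tau,\pi^{-I})$ for each fixed τ.

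We may therefore pass to the limit along a convergent subsequence in
$$W\big(v(\tau,\pi_k^{-I})\big)\le e^{\varepsilon_k}W(v(\pi_k)).$$
Every limit point is thus a 0-equilibrium.

**V. One team.** When $g=1$, every joint policy is a deviation. A 0-equilibrium is then globally optimal.

For $i\ge2$, round $i$ starts with $\log W$ within $\varepsilon_{i-1}=2\varepsilon_i$ of its optimum, so it has at most 9 sweeps. Round 1 has at most $1+8\Gamma$ sweeps. Lemma 3.2 and Γ ≤ Λ give item 5. ∎

### B.4 Proof of Corollary 3.4

Fix the policies of the other teams. The probability of a finite trajectory is a product of two factors. One collects the action probabilities of team $I$, and depends only on that team's history $h$. The other does not depend on the policy of $I$. Consequently, the conditional law of the hidden state and of the other teams' histories, given $h$, does not depend on the policy of $I$.

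The histories that have positive probability when $I$ plays uniformly therefore form a countable MDP as in Appendix A.1. Its rewards and transitions are obtained by conditioning on $h$ and the action. All the lemmas apply to this MDP. A response leaves the policy unchanged at the remaining histories.

Finally, the policy space is a countable product of simplices, so it is compact and metrizable. A truncated return is a polynomial in finitely many of its coordinates. All five parts of Appendix B.3, and Appendix C.4, apply unchanged. ∎

## C Practical algorithm

### C.1 Proof of Lemma 4.1

Write $Q_k=Q_{w_k}^{\sigma_k}$ and $V_k=V_{w_k}^{\sigma_k}$.

**Step 1 (positivity).** Call a pair $(s,a)$ *live* if $Q_j^{\sigma_0}(s,a)>0$ for some $j$. Every value is a sum of nonnegative terms indexed by finite paths. A term that is positive under some policy is positive under the uniform policy, and all pairs on its path are then live.

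Two consequences follow. First, $v(\pi)>0$ implies $v(\sigma_0)>0$. Second, a policy that is positive on all live pairs has exactly the same positive terms as $\sigma_0$.

Suppose that $\sigma_k$ is positive on live pairs. Since $w_k>0$, the function $Q_k$ is then positive exactly on live pairs. By (3), $\sigma_{k+1}$ is positive on them too. By induction this holds for every $k$, and so $v(\sigma_k)>0$.

**Step 2 (telescoping).** On a live pair,
$$1\ge\sigma_K(a|s)\ge\frac1A\prod_{k<K}\frac{Q_k(s,a)}{V_k(s)}.$$
Hence $\bar Q(s,a)\le e^\xi\,\bar V(s)$. This also holds on the other pairs, where $\bar Q=0$.

**Step 3 (Bellman inequality).** We have
$$Q_k(s,a)=\sum_jw_{k,j}r_j(s,a)+\gamma\sum_{s'}P(s'|s,a)V_k(s').$$
Applying Fact A.3 to these sums and using Step 2 gives, for all $(s,a)$,
$$\bar V(s)\ge e^{-\xi}\Big(r_{\bar w}(s,a)+\gamma\sum_{s'}P(s'|s,a)\bar V(s')\Big).$$
Iterate this inequality along a trajectory of τ and discard the nonnegative remainder. We obtain $\bar V(c)\ge\langle\bar w,v^\xi(\tau)\rangle$. Since $V_k(c)=\langle w_k,v(\sigma_k)\rangle$, the lemma follows. ∎

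### C.2 Proof of Lemma 4.2

Put $x=v^\xi(\tau)$ and $\hat v=v(\hat\sigma)$. We may assume that $W(x)>0$.

**Case α ≤ 1.** Let $v_k=v(\sigma_k)$, and let $\bar W$ be the geometric mean of the numbers $W(v_k)$. Lemma 4.1 gives
$$\operatorname{avg}(\bar v^{-\alpha}x)\le\bar W^{1-\alpha}.$$
By concavity and homogeneity of $W$,
$$W(x)\le\langle\nabla W(\bar v),x\rangle=W(\bar v)^\alpha\operatorname{avg}(\bar v^{-\alpha}x)\le W(\bar v)^\alpha\,\bar W^{1-\alpha}.$$
By Lemma 3.1, $\hat v$ is the arithmetic mean of the $v_k$. The AM–GM inequality gives $W(\bar v)\le W(\hat v)$. Together with concavity, it also gives $\bar W\le W(\hat v)$. Hence $W(x)\le W(\hat v)$.

**Case α > 1.** Here $W(x)>0$ implies $x>0$. Let $Z_m=\operatorname{avg}u_m$. In phase $m$, Lemma 4.1 gives
$$\operatorname{avg}(u_mx/\bar v_m)\le Z_m.$$
For finite α we have $(1-\alpha)(1-q)=-q$. Hölder's inequality then yields
$$Z_{m+1}=\operatorname{avg}\Big[(u_mx/\bar v_m)^q\,(x^{1-\alpha})^{1-q}\Big]\le\big(Z_m/W(x)\big)^q.$$
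For α = ∞ we have $q=1$, and the same bound on $Z_{m+1}$ follows from $x\ge W(x)\mathbf 1$.

Set $S=\sum_{l=1}^Mq^l$ and $\tilde v=\prod_m\bar v_m^{\,q^{M+1-m}/S}$. Unrolling the two recursions from $u_1=\mathbf 1$ gives $u_{M+1}=\tilde v^{-S}$ and
$$\operatorname{avg}\tilde v^{-S}\le W(x)^{-S}.\tag{6}$$
In particular,
$$\tilde v\ge n^{-1/S}W(x)\mathbf 1.\tag{7}$$
For finite α, let $p=\alpha-1$, so that $S=p(1-q^M)<p$. Combining (6) and (7),
$$\operatorname{avg}\tilde v^{-p}\le W(x)^{-S}\big(n^{1/S}/W(x)\big)^{p-S}=W(x)^{-p}\,n^{pq^M/S}.$$
Thus $W(\tilde v)\ge n^{-q^M/S}W(x)$. For α = ∞ this is (7) itself.

Since $S\ge Mq^M$ and $S\ge q$, the choice of $M$ gives
$$\frac{q^M}{S}\le\min\Big\{\frac1M,\ e^{-(M-1)/\alpha}\Big\}\le\frac{\varepsilon}{4\kappa}.$$
Finally, Lemma 3.1 and the weighted AM–GM inequality give $\hat v\ge\tilde v$. Therefore $W(\hat v)\ge e^{-\varepsilon/4}W(x)$. ∎

### C.3 Proof of Lemma 4.3

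Put $y=v(\tau)/B\in[0,1]^n$ and $\zeta=\xi/(1-\gamma)$. The choice of $K$ gives
$$3\zeta\kappa(1+\Gamma)\le\varepsilon/4.\tag{8}$$

**Step 1 (individual returns).** Suppose that $y_j>0$. Let $H$ be a random time with
$$\mathbb P(H=t)=\gamma^t\,\mathbb E_\tau r_j(s_t,a_t)/v_j(\tau).$$
Then $\mathbb P(H\ge t)\le\min\{1,e^{-(1-\gamma)t}/y_j\}$. Summing over $t\ge0$ and comparing with an integral,
$$\mathbb E[H+1]\le1+\frac{1+\log(1/y_j)}{1-\gamma}\le\frac{2+\log(1/y_j)}{1-\gamma}.$$
By Jensen's inequality,
$$v_j^\xi(\tau)=v_j(\tau)\,\mathbb E\,e^{-\xi(H+1)}\ge Be^{-2\zeta}y_j^{1+\zeta}.$$
The resulting bound is trivial when $y_j=0$.

**Step 2 (welfare).** We claim that
$$W(y^{1+\zeta})\ge W(y)^{1+3\zeta\kappa}.\tag{9}$$
For α < 1, Jensen's inequality gives $W(y^{1+\zeta})\ge W(y)^{1+\zeta}$. For $\alpha\in\{1,\infty\}$ this holds with equality. In these cases (9) follows from $W(y)\le1$.

For $1<\alpha<\infty$ we have $y>0$, because $W(y)>0$. Let $z=y^{1-\alpha}$ and $\mu=\operatorname{avg}z$, so that $1\le z_j\le n\mu$. Put $b=(en)^\zeta\ge1$. By the mean value theorem,
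$$z_j^{1+\zeta}-1\le(1+\zeta)z_j^\zeta(z_j-1)\le b\,\mu^\zeta(z_j-1).$$
Averaging and applying Bernoulli's inequality,
$$\operatorname{avg}z^{1+\zeta}\le\mu^\zeta\big(1+b(\mu-1)\big)\le\mu^{\zeta+b}.$$
By (8), $\zeta\kappa\le1$. Hence $b=e^{\zeta\kappa}\le1+2\zeta\kappa$, and $\zeta+b\le1+3\zeta\kappa$. Raising the last display to the power $-1/(\alpha-1)$ proves (9).

**Step 3 (conclusion).** Using Steps 1 and 2, the bound $W(y)\ge e^{-\Gamma}$ and (8),
$$W(v^\xi(\tau))\ge e^{-2\zeta-3\zeta\kappa\Gamma}\,W(v(\tau))\ge e^{-\varepsilon/4}\,W(v(\tau)).\qquad∎$$

### C.4 Proof of Theorem 4.4

By Lemmas 3.1 and 4.1, every adopted policy has positive returns. By the acceptance test, its welfare is at least $Be^{-\Gamma}$.

Consider a deviation τ with $W(v(\tau))\ge W(v(\pi))$. Lemmas 4.2 and 4.3 give
$$W(v(\hat\sigma))\ge e^{-\varepsilon/2}W(v(\tau)).$$
For $g=1$ this is the claim on global optimality. In general, an answer of "no change" implies $W(v(\tau))\le e^{3\varepsilon/4}W(v(\pi))$. Algorithm 3 is therefore an ε-response.

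Parts I–IV of Appendix B.3 now apply, with a cost of $O(MK)$ per response. Both $M$ and $K$ are nondecreasing from one round to the next. The first $k$ rounds thus cost $O(g(1+\Gamma)MK/\varepsilon)$, with $M$ and $K$ taken at $\varepsilon=2^{-k}$. This is the stated bound. ∎

## D Lower bounds

### D.1 Proof of Theorem 5.1

For a common reward matrix $R$, evaluating the product policy $(x,y)$ reveals exactly $Ry$ and $R^\top x$. The welfare is $\nu+x^\top Ry$ for every α.

Let $T=\lfloor1/(128\varepsilon)\rfloor$ and $\eta=1/(50T)$. After padding, the algorithm queries $(x_t,y_t)$ for $1\le t<T$ and outputs $(x_T,y_T)$. Define $N_T=1$ and $N_{t-1}=TN_t^2/\eta^2$, and take $N=N_0$.

**Step 1 (construction).** Let $X_0=Y_0=\{1,\dots,N\}$ and $a_0=b_0=\mathbf 1$. Once $x_t$ is known, let $\Pi_t$ be the orthogonal projection onto the span of $x_1,\dots,x_t$.

Let $X_t$ consist of the $N_t$ indices $i\in X_{t-1}$ with the smallest values of $\|\Pi_te_i\|_2$. Put $a_t=\mathbf 1_{X_t}-\Pi_t\mathbf 1_{X_t}$. Then $a_t$ is orthogonal to $x_1,\dots,x_t$. Since $\sum_i\|\Pi_te_i\|_2^2\le T$,
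$$\|a_t-\mathbf 1_{X_t}\|_\infty\le\sum_{i\in X_t}\|\Pi_te_i\|_2\le N_t\sqrt{T/N_{t-1}}=\eta.\tag{10}$$
Define $Y_t$ and $b_t$ from $y_1,\dots,y_t$ in the same way. Set
$$F=\sum_{t=1}^T\big(a_tb_{t-1}^\top+a_{t-1}b_t^\top\big),\qquad R=\tfrac12\mathbf 1\mathbf 1^\top+\frac{F}{8T}.$$

**Step 2 (consistency).** For $t\ge s$ we have $\langle a_t,x_s\rangle=\langle b_t,y_s\rangle=0$. Thus $Ry_s$ and $R^\top x_s$ involve only vectors of index at most $s$. These vectors are already defined when query $s$ is answered. All answers therefore agree with the final matrix $R$.

**Step 3 (levels).** Let $l(i)=\max\{t:i\in X_t\}$ and $l'(j)=\max\{t:j\in Y_t\}$. Replacing each $a_t$ and $b_t$ in $F$ by the corresponding indicator gives the matrix
$$G_{ij}=\min\{l(i),\,l'(j)+1\}+\min\{l'(j),\,l(i)+1\}\in[0,2T].$$
By (10), $|F_{ij}-G_{ij}|\le2T(2\eta+\eta^2)\le6T\eta$. In particular, all entries of $R$ lie in $[1/4,1]$.

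**Step 4 (a profitable deviation).** Let $i^*\in X_T$ and $j^*\in Y_T$. Since $G$ is nondecreasing in both levels,
$$D_{ij}:=(G_{i^*j}-G_{ij})+(G_{ij^*}-G_{ij})\ge0.$$
If $l(i)\le l'(j)$ and $l(i)<T$, the first difference is at least 1. By symmetry, $D_{ij}\ge1$ unless both levels equal $T$.

Because $\langle a_T,x_T\rangle=0$, inequality (10) shows that $x_T$ puts mass at most η on $X_T$. Hence $x_T^\top Dy_T\ge1-\eta$.

Under $F$, the gains from the deviations $i^*$ and $j^*$ therefore sum to at least $1-\eta-24T\eta\ge\frac12$. Under $R$, one of them gains at least $1/(32T)$. The current welfare is at most 2, so this deviation raises its logarithm by at least
$$\log\Big(1+\frac1{64T}\Big)>\frac1{128T}\ge\varepsilon.$$
The output is not an ε-equilibrium. ∎

### D.2 Proof of Proposition 5.2

Let γ = 0. Agent 1 has two actions and agent 2 has one. Both agents receive 1 for the first action and $1/2$ for the second. If $p$ is the probability of the first action, both shifted returns equal $\nu+(1+p)/2$.

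Here $\omega=\max\{p,1-p\}/2\ge1/4$, so (1) gives $C\ge\alpha\nu^{-1-\alpha}/2$. Keeping $p$ gives a penalized surrogate of zero, so the update $p'$ satisfies
$$\frac{p'-p}{\big(\nu+(1+p)/2\big)^\alpha}\ge C\,D_{\mathrm{KL}}(p\,\|\,p')\ge2C(p'-p)^2.$$
The last step is Pinsker's inequality. It follows that
$$p'-p\le\frac\nu\alpha\Big(1+\frac1{2\nu}\Big)^{-\alpha}.$$
Starting from $p=1/2$, we therefore have $p\le3/4$ throughout the stated number of iterations. At each of these iterates, switching to the first action multiplies the welfare by at least
$$\frac{\nu+1}{\nu+7/8}\ge\frac{16}{15}>e^{1/16}.$$

For Theorem 4.4 on this game, we have $g=n=A=2$, $\Gamma\le\log(4/3)$ and $M\le\lceil4\kappa/\varepsilon\rceil$. At $\varepsilon=1/16$, its bound is an absolute constant. ∎
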